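# Sharp Thresholds for Mesh-Independent Stability of the Lipschitz Reformulation of Reaction and Diffusion Problems with Nonnegative Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

X. Chen made the system $Ax+C\max(0,x)^p=b$, $0<p<1$, locally Lipschitzian by introducing the reaction rate $y=x^p$ as an unknown. We ask whether the residual bounds the error in $y$ linearly, with a constant independent of the mesh. For the five-point scheme with $C=\lambda I$, $b\ge0$ and $y\ge0$, such a bound holds in the Euclidean norm if and only if $p>1/5$, and in the maximum norm if and only if $p>(3-\sqrt5)/2$. We find both thresholds in every dimension. For the class of diagonally dominant Stieltjes matrices, we also compute the best uniform Lipschitz constant of $C^{-1}b\mapsto y$, $b\ge 0$, in every $C$-weighted $\ell^r$ norm.

**Key words:** Non-Lipschitzian operator, dead core, error bound, mesh independence.

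**AMS Subject Classifications:** 65H10, 65N12, 35J61.

## 1 Introduction

Let $0<p<1$ and $C=\mathrm{diag}(c_1,\dots,c_n)$ with all $c_i>0$. This paper concerns the system

$$Ax+C\max(0,x)^p=b. \tag{1.1}$$

We assume throughout that

**(A)** $A$ is symmetric positive definite, with nonpositive off-diagonal entries and nonnegative row sums.

The standard difference scheme for

$$-\Delta u+\lambda u^p=0\ \text{ in }\Omega,\qquad u=1\ \text{ on }\partial\Omega \tag{1.2}$$

has this form with $b\ge0$. The same is true for any nonnegative source and boundary values.

The nonlinearity has infinite slope at zero, and $u$ may vanish on a set called the dead core. Chen [4] removed the infinite slope by passing to the equation

$$H(x,y):=\begin{pmatrix}Ax+C\max(0,y)-b\\ x-g(y)\end{pmatrix}=0,$$

where $g_i(y)=y_i^{1/p}$ for $y_i\ge0$ and $g_i(y)=y_i$ otherwise. By [4], all generalized Jacobians of $H$ are nonsingular, and a smoothing Newton method converges globally and superlinearly. The reformulation is also reported there to be stable in experiments with $p=0.1$, $0.3$ and $0.5$.

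Nonsingularity gives a local error bound for each fixed matrix. We ask whether stability persists as the mesh is refined. For $y\ge0$, elimination of $x$ from $H=(H_1,H_2)$ leaves the residual

$$E(y):=C^{-1}(H_1-AH_2)=C^{-1}\big(Ag(y)+Cy-b\big).$$

Let $(x(b),y(b))$ be the zero of $H$. The question is whether

$$\|y-y(b)\|\le K\|E(y)\|\qquad\text{for all } b\ge0,\ y\ge0 \tag{1.3}$$

holds with a single constant $K$ for a whole class of matrices. We obtain the following answers.

| Class | Norm | (1.3) holds uniformly if and only if |
|---|---|---|
| all $A$ satisfying (A), all $C$ | weighted $\ell^r$, $1<r\le\infty$ | $\sqrt{1/p-1}<1+1/\sqrt{r-1}$ |
| $(2d+1)$-point Laplacian, $C=\lambda I$ | Euclidean | $p>1/5$ |
| $(2d+1)$-point Laplacian, $C=\lambda I$ | maximum | $p>p_d:=2/(3+\sqrt{1+8/d})$ |

Here $p_1=1/3$, $p_2=(3-\sqrt5)/2\approx0.382$ and $p_3\approx0.407$. Thus the three exponents tested in [4] belong to three different regimes. For $p\le p_d$, the failure occurs already for (1.2) on a ball, at the value of $\lambda$ for which the dead core is a single point.

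The uniform bound in $\ell^1$ is classical: it is the discrete form of the contraction theorem of Brezis and Strauss [3]. For the odd extension of the nonlinearity, Christof [6] showed that $u$ is a Lipschitz and Fréchet differentiable function of the source. A Lipschitz estimate for $u$, however, gives only a Hölder estimate of order $p$ for $u^p$.

The equation $E(y)=0$ is also one implicit Euler step for the porous medium equation with exponent $1/p$. That flow need not be contractive in $L^r$ for large $r$ [10]. Chmaycem, Jazar and Monneau [5] found contractions for certain powers of its solutions when the exponent is below 2. Theorem 3.1 gives the exact Lipschitz constant of one step on nonnegative data, uniformly in the matrix and the step size.

Our proofs bound discrete versions of $V(-\Delta+V)^{-1}$ with $V=pu^{p-1}$. Such operators were bounded by Everitt and Giertz [7] and Okazawa [8] under pointwise conditions on derivatives of $V$, and by Shen [9] and Auscher and Ben Ali [1] under reverse Hölder conditions. We have only the inequality $\Delta u\le u^p$, and $V$ is infinite on the dead core. We borrow the idea of testing with a power of $Vw$ from [7, 8], and that of a two-point inequality from the theory of Picone inequalities (see [2]). The numerator in (3.4) below is the known critical constant for inverse-square potentials [8].

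In Section 2 we reduce (1.3) to a linear estimate. In Section 3 we find the best constant under (A). In Section 4 we treat the difference scheme, show which powers of $x$ remain stable below the threshold, and give an example proving sharpness.

Powers, products and inequalities of vectors are componentwise. We write $v_\pm=\max(0,\pm v)$, $\mathbf 1=(1,\dots,1)^T$, and

$$q=\frac1p,\qquad \beta=\frac2{1-p},\qquad\text{so that } p\beta=\beta-2 .$$

The norms are $\|v\|_r=(\sum_i c_i|v_i|^r)^{1/r}$ and $\|v\|_\infty=\max_i|v_i|$, with the induced matrix norms.

## 2 Lipschitz Constant and Error Bound

System (1.1) is the optimality condition of a strongly convex function, so it has a unique solution $x(b)$. For every diagonal $D\ge0$, the matrix $A+D$ is a Stieltjes matrix, and $0\le(A+D)^{-1}\le A^{-1}$. Taking difference quotients of the nonlinearity gives

$$x(b)-x(b')=(A+D)^{-1}(b-b') \tag{2.1}$$

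for some such $D$. Hence $x(\cdot)$ is continuous and order preserving. Moreover, $x(b)\ge0$ and $y(b)=x(b)^p$ for $b\ge0$, and $x(b)>0$ for $b>0$.

Let $K_r(A,C)$ be the least constant such that

$$\|y(b)-y(b')\|_r\le K_r(A,C)\,\|C^{-1}(b-b')\|_r\qquad\text{for all } b,b'\ge0 .$$

We call $x$ a *supersolution* if $x>0$ and $Ax+Cx^p\ge0$. For $x>0$ put

$$V_x=p\,\mathrm{diag}(x^{p-1}),\qquad L_x=C^{-1}A+V_x,\qquad T_x=V_xL_x^{-1}.$$

Then $L_x^{-1}\ge0$, and $T_x\ge0$ is the inverse of the Jacobian $E'(x^p)$. In particular,

$$V_xw\le T_x(L_xw)_+\qquad\text{for all } w. \tag{2.2}$$

**Theorem 2.1** *Let $1\le r\le\infty$.*

1. *$K_r(A,C)$ is the supremum of $\|T_x\|_r$ over all supersolutions $x$.*
2. *The least constant in (1.3) for the norm $\|\cdot\|_r$ lies between $K_r(A,C)$ and $qK_r(A,C)$.*

**Proof.** 1. On the open positive orthant, $y(\cdot)$ is continuously differentiable with derivative $T_{x(b)}C^{-1}$. This orthant is convex and $y(\cdot)$ is continuous on its closure, so $K_r(A,C)=\sup_{b>0}\|T_{x(b)}\|_r$. Each such $x(b)$ is a supersolution, and every supersolution is a limit of these.

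2. The lower bound follows by taking $y=y(b')$. For the upper bound we may assume $b>0$, by continuity. Put $x=x(b)$, $\hat x=g(y)$ and $E=E(y)$. Since $\hat x=x(b+CE)\le x(b+CE_+)$, we have

$$\|(y-y(b))_+\|_r\le K_r(A,C)\|E_+\|_r .$$

Next let $w=(x-\hat x)_+$. If $w_i>0$, then $(Aw)_i\le(A(x-\hat x))_i$, and concavity gives

$$px_i^{p-1}w_i\le x_i^p-\hat x_i^p\le x_i^{p-1}w_i .$$

Hence $(L_xw)_i\le-E_i$. If $w_i=0$, then $(L_xw)_i\le0$. Therefore $L_xw\le E_-$, and

$$(y(b)-y)_+\le qV_xw\le qT_xE_- .$$

Positive and negative parts have disjoint supports, so the two estimates combine to give the claim. ∎

## 3 The Best Constant for Diagonally Dominant Matrices

Define

$$\theta_r=\frac{r-1}{r^2}\Big(\sqrt{1+r(q-1)}-1\Big)^2\quad(1\le r<\infty),\qquad \theta_\infty=q-1=\lim_{r\to\infty}\theta_r .$$

For $1<r<\infty$, this is the unique positive solution of

$$r\theta+2\sqrt{(r-1)\theta}=(q-1)(r-1). \tag{3.1}$$

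Thus, for $1<r\le\infty$, we have $\theta_r<1$ exactly when $\sqrt{q-1}<1+1/\sqrt{r-1}$.

**Theorem 3.1** *For $1\le r\le\infty$, the supremum of $K_r(A,C)$ over all $n$, all $A$ satisfying (A) and all $C$ equals $1/(1-\theta_r)$ if $\theta_r<1$, and is infinite otherwise.*

For $r=2$ and $p>1/5$, the constant is $2/(2-q+\sqrt{2q-1})$. It equals $2/\sqrt3$ at $p=0.5$ and about $1.91$ at $p=0.3$.

The proof rests on the following inequality, which is used again in Section 4.

**Lemma 3.1** *Let $r>1$, $m\in\mathbb R$ and $0<\nu<1$ satisfy*

$$(m+\nu r)^2\le4\nu(r-1)(m+1). \tag{3.2}$$

*Then, for all $x>0$ and $w\ge0$,*

$$(x^{-m}w^{r-1})^TAw\ \ge\ \nu\,(x^{-m-1}w^r)^TAx .$$

*Consequently, if $C^{-1}Ax+\gamma x^p\ge0$ and $C^{-1}Aw+\mu x^{p-1}w\le\varphi$ for numbers $\gamma,\mu$ and a vector $\varphi$, then*

$$(\mu-\gamma\nu)\sum_i c_ix_i^{p-1-m}w_i^r\le\sum_i c_i\varphi_ix_i^{-m}w_i^{r-1}. \tag{3.3}$$

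**Proof.** By continuity we may assume $w>0$. We expand both sides by the identity

$$v^TAw=\sum_i(A\mathbf 1)_iv_iw_i+\sum_{i<j}|a_{ij}|(v_i-v_j)(w_i-w_j).$$

The terms of the first sum satisfy the desired inequality because $\nu<1$.

For a pair $i<j$, both terms are homogeneous of degree $-m$ in $x$ and degree $r$ in $w$. So we may take $(x_i,x_j)=(e^t,e^{-t})$ and $(w_i,w_j)=(e^\tau,e^{-\tau})$. With $a=r\tau-mt$, we must show $\sinh\tau\,\sinh(a-\tau)\ge\nu\sinh t\,\sinh(a-t)$, that is,

$$(1-\nu)\cosh a+\nu\cosh(a-2t)\ge\cosh(a-2\tau).$$

The function $\xi\mapsto\cosh\sqrt\xi$ is increasing and convex on $[0,\infty)$, as its power series shows. It therefore suffices to check that

$$(1-\nu)a^2+\nu(a-2t)^2-(a-2\tau)^2=4\big[(r-1)\tau^2-(m+\nu r)t\tau+\nu(m+1)t^2\big]$$

is nonnegative. This follows from (3.2).

To obtain (3.3), multiply the inequality for $w$ by $Cx^{-m}w^{r-1}$, sum over the components, and use $Ax\ge-\gamma Cx^p$. ∎

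**Proof of Theorem 3.1.** *Upper bound.* Let $1<r<\infty$ and $\theta_r<1$. Take $m=(1-p)(r-1)$ and $\nu=p\theta_r$. Condition (3.2) is equivalent to $(m-\nu r)^2\le4\nu(r-1-m)$, which holds with equality by (3.1).

Let $x$ be a supersolution, $\varphi>0$, $w=L_x^{-1}\varphi$ and $\eta=x^{p-1}w$. Then (3.3), with $\gamma=1$ and $\mu=p$, gives

$$p(1-\theta_r)\|\eta\|_r^r\le\sum_i c_i\varphi_i\eta_i^{r-1}\le\|\varphi\|_r\|\eta\|_r^{r-1}.$$

Since $T_x\varphi=p\eta$ and $T_x\ge0$, we get $\|T_x\|_r\le1/(1-\theta_r)$. The cases $r=1$ and $r=\infty$ follow by taking limits in $r$. Now apply Theorem 2.1.

*Lower bound.* Let $1\le r<\infty$, and suppose that the supremum $K$ is finite. Fix $k,\delta>0$. Define a tridiagonal matrix satisfying (A) by

$$(Av)_j=e^{(k-2)\delta(j-1/2)}(v_j-v_{j-1})+e^{(k-2)\delta(j+1/2)}(v_j-v_{j+1}),\qquad v_0=v_{n+1}=0 .$$

For $v_j=e^{\sigma\delta j}$ and $1<j<n$, we have

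$$(Av)_j=-\Lambda(\sigma)e^{(\sigma+k-2)\delta j},\qquad \Lambda(\sigma)=4\sinh\frac{\sigma\delta}2\,\sinh\frac{(\sigma+k-2)\delta}2 .$$

At $j=1$ and $j=n$ a positive term is added. Hence $x_j=e^{\beta\delta j}$ is a supersolution if we choose $c_j=\Lambda(\beta)e^{k\delta j}$.

Take $\sigma=2-k/r$ and $w_j=e^{\sigma\delta j}$. Then $c_j(V_xw)_j^r$ does not depend on $j$. The ratio $(L_xw)_j/(V_xw)_j$ equals $1-\Lambda(\sigma)/(p\Lambda(\beta))$ for $1<j<n$, and its two end values do not depend on $n$. Apply (2.2), let $n\to\infty$, and then let $\delta\to0$. This gives $K(1-\Theta(r,k))_+\ge1$, where

$$\Theta(r,k)=\frac{\sigma(\sigma+k-2)}{p\beta(\beta+k-2)},\qquad \sigma=2-\frac kr. \tag{3.4}$$

With $a=\beta-2=2/(q-1)$, we have

$$\Theta(r,k)=\frac{r-1}{r^2}\cdot\frac{k(2r-k)}{a(a+k)} .$$

At $k=\sqrt{a(a+2r)}-a$ this equals $\theta_r$. So $\theta_r<1$ and $K\ge1/(1-\theta_r)$.

Finally, $\|T_x\|_1\le1$ and the Riesz–Thorin theorem give $\|T_x\|_r\le\|T_x\|_\infty^{1-1/r}$. Letting $r\to\infty$ yields the lower bound for $r=\infty$. ∎

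## 4 The difference scheme and an example

A *grid problem* in dimension $d$ is system (1.1) with $C=\lambda I$ and $A=-\Delta_h$. Here $\Delta_h$ is the $(2d+1)$-point Laplacian on an arbitrary finite set $G\subset h\mathbb Z^d$, with zero values outside $G$. Dirichlet data are included in $b$.

In the maximum norm, Theorem 3.1 requires $p>1/2$. Grid problems allow smaller exponents.

**Theorem 4.1** *Fix $d\ge1$ and $p\in(0,1)$. Over all grid problems in dimension $d$:*

1. *$K_2(A,C)$ is bounded if and only if $p>1/5$.*
2. *$K_\infty(A,C)$ is bounded if and only if $p>p_d$.*

*The same conditions characterize the uniform validity of (1.3) in these two norms.*

Below the threshold, higher powers of $x$ remain stable. Let $s_d\in(p,1)$ be the unique positive root of

$$s(\beta s+d-2)=p(\beta+d-2). \tag{4.1}$$

In particular, $s_2=\sqrt p$. The condition $s_d>1-p$ is equivalent to $d(q-1)(q-2)<2$, and hence to $p>p_d$.

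**Theorem 4.2** *Let $0<s\le1-p$. If $s<s_d$, there is a constant $K=K(p,d,s)$ such that, for every grid problem and all $b,b'\ge0$,*

$$\|x(b)^{1-s}-x(b')^{1-s}\|_\infty\le K B^{1-p-s}\,\|C^{-1}(b-b')\|_\infty, \tag{4.2}$$

*where $B=\|x(\max(b,b'))\|_\infty$. If $s>s_d$, there is no such constant.*

For example, let $d=2$ and $p\le p_2$. As long as $B$ stays bounded, $y(b)$ is uniformly Hölder continuous of every order below $p/(1-\sqrt p)$. For $p=0.3$ this number is about $0.66$.

The upper bounds in the maximum norm come from the following estimate.

**Proposition 4.1** *Let $0<s<s_d$ and $s\le1-p$. There is a constant $K=K(p,d,s)$ such that every supersolution $x$ of a grid problem satisfies*

$$L_x^{-1}(x^{s+p-1})\le Kx^s .$$

**Proof.** Dividing $x$ by $(\lambda h^2)^{\beta/2}$ reduces the claim to $h=\lambda=1$. The letter $\kappa$ denotes positive constants depending only on $p,d,s$.

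*Step 1: parameters.* For $0<\nu<\min(s,p)$ put

$$r=1+\frac{\nu(1-\nu)}{(s-\nu)^2},\qquad m=\frac{s^2(r-1)}\nu-1 .$$

Then $m+\nu r=2s(r-1)$, so (3.2) holds with equality. Also

$$\alpha:=m+1-p-sr=\frac{s(1-s)}{s-\nu}-p .$$

We can fix $\nu$ so that $\alpha\beta>d$. Indeed, if $s\le p$, then $\alpha\to\infty$ as $\nu\uparrow s$. If $s>p$, the inequality $\alpha\beta>d$ at $\nu=p$ is equivalent to $s(\beta s+d-2)<p(\beta+d-2)$, which holds because $s<s_d$. Having fixed $\nu$, choose $\varepsilon\in(0,1)$ with $p-\varepsilon>(1+\varepsilon)\nu$.

Let $w=L_x^{-1}(x^{s+p-1})$ and $M=\max_G w/x^s$. We must bound $M$. Translate $G$ so that the maximum is attained at the node $0$, and put $\ell=\lceil x_0^{1-p}\rceil\ge1$.

*Step 2: a larger approximate supersolution.* Let $v(z)=\delta(\ell+|z|^2)^{\beta/2}$. Its pure second derivatives are at most $\delta\beta(\beta-1)(\ell+|z|^2)^{\beta/2-1}$. Moreover, $\ell+|z'|^2\le3(\ell+|z|^2)$ when $|z'-z|\le1$. Since $v$ is positive outside $G$, it follows that $Av\ge-\kappa\delta^{1-p}v^p$ on $G$.

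Fix $\delta\le1$, depending only on $p,d,s$, so that $Av\ge-\varepsilon v^p$. Then $\tilde x=x+v$ satisfies

$$A\tilde x+(1+\varepsilon)\tilde x^p\ge0,\qquad \tilde x\ge\delta\ell^{\beta/2}\mathbf 1,\qquad \tilde x_0\le(2\ell)^{\beta/2}. \tag{4.3}$$

Because $\alpha\beta>d$, we also have

$$\sum_G\tilde x^{-\alpha}\le\sum_{\mathbb Z^d}v^{-\alpha}\le\kappa\,\ell^{(d-\alpha\beta)/2}. \tag{4.4}$$

*Step 3: a weighted sum.* Concavity and (A) give

$$A(\tilde x^s)\ge s\tilde x^{s-1}A\tilde x\ge-2\tilde x^{s+p-1}.$$

Put $\hat w=(w-\tilde x^s/\varepsilon)_+$. At a node where $\hat w>0$ we have $x^s<\varepsilon w$, and so

$$Aw=x^{p-1}(x^s-pw)\le-(p-\varepsilon)\tilde x^{p-1}\hat w,\qquad A\hat w\le Aw-\varepsilon^{-1}A(\tilde x^s).$$

At all other nodes $A\hat w\le0$. Hence, on all of $G$,

$$A\hat w+(p-\varepsilon)\tilde x^{p-1}\hat w\le\frac2\varepsilon\,\tilde x^{s+p-1}. \tag{4.5}$$

Apply (3.3) to $\tilde x$ and $\hat w$. With $\psi=\hat w/\tilde x^s$, it reads

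$$\sum_G\tilde x^{-\alpha}\psi^r\le\kappa\sum_G\tilde x^{-\alpha}\psi^{r-1}.$$

Two applications of Hölder's inequality give $\sum\tilde x^{-\alpha}\psi\le\kappa\sum\tilde x^{-\alpha}$. Since $w/\tilde x^s\le\psi+1/\varepsilon$, (4.4) yields

$$\sum_G\tilde x^{-\alpha-s}w\le\kappa\,\ell^{(d-\alpha\beta)/2}. \tag{4.6}$$

*Step 4: averaging.* The matrix $P=I-A/(4d)$ is nonnegative, with row sums at most one. It is the restriction to $G$ of the transition matrix of the lazy random walk on $\mathbb Z^d$. On $[-\pi,\pi]^d$, the symbol $d^{-1}\sum_j\cos^2(\xi_j/2)$ of this walk lies between $0$ and $\exp(-|\xi|^2/(d\pi^2))$. Fourier inversion gives

$$(P^\ell)_{0z}\le\kappa\,\ell^{-d/2}\qquad(z\in G). \tag{4.7}$$

By (4.3), $P\tilde x\le\tilde x+\tilde x^p$. By Jensen's inequality, the numbers $\mu_j=(P^j\tilde x)_0$ therefore satisfy $\mu_{j+1}\le\mu_j+\mu_j^p$. Induction gives $\mu_j\le(2\ell+j)^{\beta/2}$, so

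$$(P^\ell\tilde x)_0\le(3\ell)^{\beta/2}. \tag{4.8}$$

We claim that, for a constant $\kappa_1=\kappa_1(p,d,s)$,

$$M\le\kappa_1\big(1+\ell^{-\beta s/2}(P^\ell w)_0\big). \tag{4.9}$$

If $x_0<1$, then $\ell=1$ and $x_0^{s+p-1}\ge1$. The equation for $w$ at the node $0$ gives

$$(pM-1)x_0^{s+p-1}=-(Aw)_0\le4d\,(Pw)_0,$$

which implies (4.9).

Now let $x_0\ge1$. Since $s+p-1\le0$, (4.3) and (4.5) give $A\hat w\le\kappa\ell^{\beta s/2-1}\mathbf 1$. Thus

$$\hat w-P^\ell\hat w=\frac1{4d}\sum_{j<\ell}P^jA\hat w\le\kappa\ell^{\beta s/2}\mathbf 1 .$$

Using $\hat w\le w$ and the bound on $\tilde x_0$, we get $w_0\le(P^\ell w)_0+\kappa\ell^{\beta s/2}$. As $w_0=Mx_0^s\ge M(\ell/2)^{\beta s/2}$, (4.9) follows again.

*Step 5: conclusion.* For $t>1$, split the sum $(P^\ell w)_0$ according to whether $\tilde x>t\ell^{\beta/2}$. At nodes where this holds,

$$w\le M\tilde x^s\le M(t\ell^{\beta/2})^{s-1}\tilde x,$$

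and we use (4.8). At the other nodes we use (4.7) and (4.6). The result is

$$\ell^{-\beta s/2}(P^\ell w)_0\le3^{\beta/2}t^{s-1}M+\kappa t^{\alpha+s}.$$

Choose $t$ so that $\kappa_13^{\beta/2}t^{s-1}\le1/2$. Then (4.9) gives $M\le\kappa$. ∎

**Proof of the upper bounds in Theorems 4.1 and 4.2.** For $p>1/5$, Theorem 3.1 bounds $K_2$. For $p>p_d$, Proposition 4.1 applies with $s=1-p$ and gives $T_x\mathbf 1\le pK\mathbf 1$. Theorem 2.1 then bounds $K_\infty$ and yields (1.3) in both cases.

For (4.2) we may assume $b,b'>0$. Along the segment joining them we have $x\le B\mathbf 1$, so

$$L_x^{-1}\mathbf 1\le B^{1-p-s}L_x^{-1}(x^{s+p-1})\le KB^{1-p-s}x^s .$$

The derivative of $x^{1-s}$ along the segment is $(1-s)x^{-s}L_x^{-1}C^{-1}(b'-b)$. Integration gives (4.2). ∎

The following example proves the remaining assertions.

**Example 4.1** Let $\Omega$ be the unit ball of $\mathbb R^d$, and let $k\in\{1,d\}$. Put

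$$\rho=(z_1^2+\dots+z_k^2)^{1/2},\qquad U=\rho^\beta,\qquad\lambda=\beta(\beta+k-2).$$

Then $U\in C^2(\mathbb R^d)$ and $\Delta U=\lambda U^p$. Let $x^h$ solve the difference scheme on $G=\Omega\cap h\mathbb Z^d$ with zero source. We use the boundary value $1$ if $k=d$, and the boundary values of $U$ otherwise. For $k=d$ this is problem (1.2).

The grid is connected and $0\ne b\ge0$, so $x^h>0$ by (2.1). Thus $x^h$ is a supersolution. The truncation error of $U$ tends to zero uniformly, and the boundary values differ from $U$ by $O(h)$. By (2.1) and the discrete maximum principle, $\|x^h-U\|_\infty\to0$.

Consequently, for every smooth $\phi$ with compact support in $\Omega\setminus\{\rho=0\}$, the grid functions $L_{x^h}\phi$ converge uniformly to

$$\mathcal L\phi=-\lambda^{-1}\Delta\phi+p\rho^{-2}\phi .$$

*Necessity in Theorem 4.1.* Suppose that $K=\liminf_{h\to0}\|T_{x^h}\|_r<\infty$. By (2.2), every such $\phi\ge0$ satisfies

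$$\|p\rho^{-2}\phi\|_{L^r}\le K\|(\mathcal L\phi)_+\|_{L^r}. \tag{4.10}$$

Both sides scale alike under dilations, so (4.10) holds for all nonnegative $\phi\in C_c^\infty(\mathbb R^d\setminus\{\rho=0\})$. Taking wider and wider cutoffs in the last $d-k$ variables, we obtain it on $\mathbb R^k\setminus\{0\}$.

Now take $\phi=\rho^\sigma\chi(\epsilon\log\rho)$, where $\sigma=2-k/r$ and $\chi\in C_c^\infty(\mathbb R)$ is nonnegative and nonzero. On the support of $\phi$,

$$\mathcal L\phi=p\rho^{\sigma-2}\big[(1-\Theta(r,k))\,\chi(\epsilon\log\rho)+O(\epsilon)\big],$$

with $\Theta$ as in (3.4), also for $r=\infty$. Substituting $t=\epsilon\log\rho$ in (4.10) and letting $\epsilon\to0$ gives $K(1-\Theta(r,k))_+\ge1$. Hence $\Theta(r,k)<1$. On the other hand,

$$\Theta(2,1)=\frac{3}{4(\beta-1)(\beta-2)}\ge1\iff p\le\frac15,$$

$$\Theta(\infty,d)=\frac{2d}{(\beta-2)(\beta+d-2)}\ge1\iff p\le p_d .$$

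In these two cases, therefore, $\|T_{x^h}\|_r\to\infty$. By Theorem 2.1, this completes the proof of Theorem 4.1.

*Necessity in Theorem 4.2.* Take $k=d$, and suppose that (4.2) holds uniformly. Differentiating it at positive right-hand sides and passing to the limit gives $L_{x^h}^{-1}\mathbf 1\le K'(x^h)^s$, with $K'$ independent of $h$. Hence

$$\phi\le K'\|(\mathcal L\phi)_+\|_{L^\infty}\,\rho^{\beta s}\qquad\text{for } 0\le\phi\in C_c^\infty(\Omega\setminus\{0\}). \tag{4.11}$$

By (4.1), the function $W=\rho^{\beta s_d}$ satisfies $\mathcal LW=0$. Let $\Psi_\epsilon\ge0$ be smooth and convex, zero near $0$, and equal to $t-\epsilon$ for $t\ge2\epsilon$. Since $t\Psi_\epsilon'(t)\ge\Psi_\epsilon(t)$, we have $\mathcal L\Psi_\epsilon(W)\le0$.

Let $\phi$ be $\Psi_\epsilon(W)$ times a fixed nonnegative cutoff in $C_c^\infty(\Omega)$ that equals one for $\rho\le1/2$. Then $(\mathcal L\phi)_+$ stays bounded as $\epsilon\to0$. So (4.11) gives $\rho^{\beta s_d}\le\mathrm{const}\cdot\rho^{\beta s}$ near the origin, which forces $s\le s_d$. ∎

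**Remark 4.1** The assumption $b\ge0$ cannot be dropped, even if the solution is positive. Take $k=1$ and $x^h=(\rho^2+h^2)^{\beta/2}$, and define $b$ by (1.1). Given $p\in(0,1)$ and $1<r\le\infty$, put $\sigma=2-1/r$ and choose $\lambda>0$ with $p\lambda\le\sigma(\sigma-1)$. The argument based on (4.10), with $\Theta$ replaced by $\sigma(\sigma-1)/(p\lambda)$, shows that $\|T_{x^h}\|_r\to\infty$.

**Remark 4.2** We have not determined the exact grid thresholds for $r\notin\{1,2,\infty\}$, or whether (4.2) holds at $s=s_d$ when $p<p_d$.

## References

[1] Auscher, P., Ben Ali, B.: Maximal inequalities and Riesz transform estimates on $L^p$ spaces for Schrödinger operators with nonnegative potentials. Ann. Inst. Fourier, 57, 1975–2013 (2007).

[2] Brasco, L., Franzina, G.: Convexity properties of Dirichlet integrals and Picone-type inequalities. Kodai Math. J., 37, 769–799 (2014).

[3] Brezis, H., Strauss, W.A.: Semi-linear second-order elliptic equations in $L^1$. J. Math. Soc. Japan, 25, 565–590 (1973).

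[4] Chen, X.: A superlinearly and globally convergent method for reaction and diffusion problems with a non-Lipschitzian operator. RIMS Kôkyûroku, 1198, 137–144 (2001).

[5] Chmaycem, G., Jazar, M., Monneau, R.: A new contraction family for porous medium and fast diffusion equations. Arch. Ration. Mech. Anal., 221, 805–815 (2016).

[6] Christof, C.: Optimal control of semilinear elliptic partial differential equations with non-Lipschitzian nonlinearities. arXiv:2406.03110 (2024).

[7] Everitt, W.N., Giertz, M.: Inequalities and separation for Schrödinger type operators in $L_2(\mathbb R^n)$. Proc. Roy. Soc. Edinburgh Sect. A, 79, 257–265 (1978).

[8] Okazawa, N.: $L^p$-theory of Schrödinger operators with strongly singular potentials. Japan. J. Math., 22, 199–239 (1996).

[9] Shen, Z.: $L^p$ estimates for Schrödinger operators with certain potentials. Ann. Inst. Fourier, 45, 513–546 (1995).

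[10] Vázquez, J.L.: The Porous Medium Equation: Mathematical Theory. Oxford University Press, Oxford, 2007.
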